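# Statistical Inference of the Value of a Learned Policy in Infinite-Horizon Settings without a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Zhang, Lu and Song (2022) construct a confidence interval (CI) for the value of a learned policy in a discounted Markov decision process. It is valid when either the number of trajectories $n$ or their length $T$ diverges. Their theorem assumes that this value converges faster than $(nT)^{-1/2}$, which they verify under a margin condition. We remove that assumption for the greedy policy computed from the whole sample by fitted Q-iteration with piecewise polynomials. We also replace their eigenvalue condition by positivity, and lower the required smoothness from $p>d$ to $p>d/2$, where $d$ is the state dimension. Coverage is asymptotically exact uniformly over the model, including all configurations of ties and near ties. For $d\ge2$ and a reference distribution with bounded density, the CI has length of order $(nT)^{-1/2}$, and it attains the efficient variance when the optimal action is unique almost everywhere. For histograms in dimension one, a factor $\{\log (nT)\}^{1/4+o(1)}$ is necessary and sufficient.

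## 1 Introduction

Reinforcement learning turns records of past decisions into a policy for future ones. In applications such as mobile health the records are scarce, and one would like to use all of them to learn the policy. One also needs to know how well that policy will perform. Its value is then a random quantity, determined by the same data from which it must be estimated.

Shi, Zhang, Lu and Song (2022), henceforth SZLS, study this problem with $N=nT$ transitions and a $d$-dimensional state. Their Theorem 1 gives a normal limit for the estimated value of a fixed policy. Their Theorem 2 does so for a learned policy, by sequential value evaluation (SAVE). Both need Hölder smoothness $p>d$ and an eigenvalue condition, A3(i), which links the discount factor, the target policy and the behavior policy. Theorem 2 also needs Condition A4: the value of the learned policy must converge faster than $N^{-1/2}$. Their sufficient condition for A4 is a margin condition with exponent $\alpha>d/(2p)$. It allows exact ties between actions but restricts near ties.

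Later work relaxes some of these requirements. Chen and Qi (2022) show that estimation of the Q-function is well posed for every discount factor. For the optimal value, Whitehouse et al. (2025) replace the sequential method of Luedtke and van der Laan (2016) by softmax smoothing, under a density condition on the action gaps. Wei (2025) and Lu et al. (2026) treat finite state spaces, and Wei points out that the two-sided sequential interval can undercover near ties. Lee et al. (2026) treat cyclic processes under margin and eigenvalue conditions. The normal limits of Jia et al. (2024) for a final bandit policy, and of Bayle et al. (2020) for cross-validation, assume a stable learner.

The closest ideas come from models with independent Gaussian observations. There, Gupta et al. (2021) debias the in-sample value of a decision, and Chen et al. (2025) estimate the welfare of threshold rules almost without bias using a sinc kernel. We know of no earlier root-$N$ CI for the value of a full-sample nonparametric greedy policy in a Markov decision process that is valid uniformly near ties.

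This paper makes the following advances. First, we remove A4 for sieve fitted Q-iteration (FQI), for every reference distribution (Theorems 2 and 3). The learner is not modified, and no margin or stability condition is imposed. Second, our results need only $p>d/2$ and positivity, and they are uniform over the model. Third, for $d\ge2$ and a bounded reference density, removing A4 costs nothing in the order of the length, and the variance is efficient when the optimal action is unique. Lastly, a logarithmic cost is unavoidable for histograms with $d=1$ (Theorem 4).

Our method cross-validates a signed surrogate policy. The surrogate is trained on fewer observations than the policy of interest, but is built to have the same value up to $o_p(N^{-1/2})$. It uses a deconvolution kernel (Stefanski and Carroll, 1990) with a flat top (Politis and Romano, 1999), inside the Bellman recursion. The main technical work shows that the discontinuous greedy map averages out over the state space to this accuracy, although the data are dependent and the recursion couples all states.

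Section 2 gives the model, Section 3 the methods and results, and Section 4 a discussion. Proofs are in the appendices.

## 2 Optimal policy in infinite-horizon settings

The state space is $\mathbb X=[0,1]^d$, there are $m\ge2$ actions, and the discount factor is $\gamma\in[0,1)$. Given the past and the current pair $z=(x,a)$, the reward and next state have a joint law that depends only on $z$. The mean reward is $r(z)$ and the next state has density $q(\cdot|z)$. Write
$$Pv(z)=\int q(y|z)v(y)\,dy,\qquad (\pi Q)(x)=\sum_a\pi(a|x)Q(x,a).$$

A *signed policy* satisfies $\sum_a\pi(a|x)=1$ and $\sum_a|\pi(a|x)|\le 2/(1+\gamma)$. Ordinary policies are included. Since $\gamma_0=2\gamma/(1+\gamma)<1$, the equation $Q^\pi=r+\gamma P(\pi Q^\pi)$ has a unique bounded solution. Put $V^\pi=\pi Q^\pi$. For a known reference distribution $\mathbb G$, the value of $\pi$ is $V(\pi;\mathbb G)=\int V^\pi d\mathbb G$. If $\mathbb G$ has a bounded density, the discounted occupancy density $\mu^\pi$ is the bounded solution of
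$$\mu^\pi=\frac{d\mathbb G}{dx}+\gamma\int\sum_a\mu^\pi(x)\pi(a|x)q(\cdot|x,a)\,dx.\tag{1}$$

The optimal functions satisfy $Q^*=r+\gamma PV^*$ and $V^*=\max_aQ^*(\cdot,a)$. For $y\in\mathbb R^m$, let $\mathbf e(y)$ be the indicator vector of the first maximal coordinate. Let $\operatorname{gap}(y)$ be the difference between the two largest coordinates. The policy $\pi^*(\cdot|x)=\mathbf e(Q^*(x,\cdot))$ is optimal.

## 3 Off-policy evaluation

We observe $n$ i.i.d. trajectories of $T$ transitions under an unknown stationary behavior policy $b$. List the trajectories one after another as $(S_i,Y_i,X_i')$, $i\le N$, where $S_i=(X_i,A_i)$, $Y_i$ is the reward and $X_i'$ is the next state. Let $f_i$ be the density of $S_i$ and $\bar f=N^{-1}\sum_if_i$. Put
$$\varepsilon_i^\pi=Y_i+\gamma V^\pi(X_i')-Q^\pi(S_i),\qquad \varepsilon_i=\varepsilon_i^{\pi^*},\qquad\varsigma^2(z)=\mathbb E(\varepsilon_i^2|S_i=z).$$

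Fix an integer $D\ge p-1$. Divide $\mathbb X$ into $L$ congruent cubes $C_1,\dots,C_L$, called cells. Let $\mathcal H_L$ consist of the functions that are polynomials of degree at most $D$ on each cell, for each action. We also use $\mathcal H_{L'}$, built on a refinement of this partition.

**(C1)** For some $p>d/2$, all $r(\cdot,a)$ and $q(y|\cdot,a)$ have $p$-Hölder norm at most $c_0$. Also $|Y_i|\le c_0$.

**(C2)** We have $b\ge1/c_0$. The initial density and an invariant density $\mu$ of the behavior chain take values in $[1/c_0,c_0]$. The kernel $P_X$ of this chain satisfies $\sup_x\|P_X^t(\cdot|x)-\mu\|_{TV}\le c_0\rho^t$ for $t\le T$, where $\rho<1$.

**(C3)** For the policy $\pi$ specified in the theorem, $\mathbb E\{(\varepsilon_i^\pi)^2|S_i\}\ge1/c_0$.

**(C4)** For some $\delta>0$,
$$N^{d/(2p+d)}/c_0\le L\le N^{1/2-\delta},\qquad N^\delta\max(L,N^{d/(2p)})\le L'\le N^{1-4\delta}.$$

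Condition C4 can be met for every $p>d/2$, and allows the rate-optimal choice $L\asymp N^{d/(2p+d)}$. Appendix A compares the conditions with those of SZLS.

Unless stated otherwise, limits hold along **every sequence** of models, policies, reference distributions and pairs $(n,T)$ with $nT\to\infty$, the constants above being fixed. Thus they are uniform. Set $K=\ell=\lceil\log^2N\rceil$ and $W=(2\log N)^{1/2}$. Estimators may be defined arbitrarily on events of vanishing probability, such as singularity of a matrix or negativity of a variance estimate.

### 3.1 Inference of the value under a fixed policy

#### 3.1.1 Method

Let $\xi$ be an $L^2$-orthonormal basis of $\mathcal H_{L'}$, each element supported on one fine cell and one action. For an index set $B$, put
$$\widehat\Sigma_B=|B|^{-1}\sum_{i\in B}\xi(S_i)\{\xi(S_i)-\gamma(\pi\xi)(X_i')\}^\top .$$
Let $J$ be an interval of indices and $R=\lceil1/\delta\rceil$. Cut $J$ into consecutive blocks $B_0,\dots,B_R$. Each has length $\lfloor|J|N^{-\delta}\rfloor$, except $B_1$, which takes the rest. Starting from $u_1=\int\pi\xi\,d\mathbb G$, compute
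$$\alpha_j=\widehat\Sigma_{B_0}^{-\top}u_j,\qquad u_{j+1}=u_j-\widehat\Sigma_{B_j}^\top\alpha_j,\qquad 
\widehat V_J(\pi)=\sum_{j=1}^R\frac{1}{|B_j|}\sum_{i\in B_j}\alpha_j^\top\xi(S_i)Y_i .$$
Each block corrects the imbalance left by its predecessors. This use of fresh data follows the golfing scheme of Gross (2011) and is related to Deshpande et al. (2018).

Let $\widehat\varepsilon_i^\pi$ be the Bellman residuals of the least-squares temporal difference fit on $J$ in the coarse space $\mathcal H_L$. That fit has coefficients $\widehat\Sigma_J^{-1}|J|^{-1}\sum_J\xi(S_i)Y_i$, with $\xi$ replaced by a basis of $\mathcal H_L$. Put
$$\widehat{\mathrm{se}}_J(\pi)^2=|J|^{-2}\sum_{i\in J}\{\alpha_1^\top\xi(S_i)\widehat\varepsilon_i^\pi\}^2.$$

#### 3.1.2 Theory

The first theorem prepares for our main result.

**Theorem 1.** *Assume C1–C4, with C3 for a signed policy $\pi$, and let $|J|\ge N^{1-o(1)}$. For every $\mathbb G$,*
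$$\{\widehat V_J(\pi)-V(\pi;\mathbb G)\}/\widehat{\mathrm{se}}_J(\pi)\xrightarrow{d}N(0,1).$$
*The same holds if $\pi$ is computed from transitions at distance at least $\ell$ from $J$.*

This covers an arbitrary learner whose values after half and after all of the data differ by $o_p(N^{-1/2})$, which is the role played by A4. We now drop that requirement.

### 3.2 Inference of the value under an estimated optimal policy

For an index set $I$, write the least-squares fit of responses $y_i$ in $\mathcal H_L$ as
$$\mathcal S_I[y](z)=|I|^{-1}\sum_{i\in I}\widehat\kappa_I(z,S_i)y_i .$$
FQI (Ernst et al., 2005) starts at zero and repeats $Q\leftarrow\mathcal S_I[Y+\gamma\max_aQ(X',a)]$ at least $K$ times. Let $\widehat Q$ be its output on the whole sample and $\widehat\pi(\cdot|x)=\mathbf e(\widehat Q(x,\cdot))$. Our target is $V(\widehat\pi;\mathbb G)$.

#### 3.2.1 The challenge

The noise in $\widehat Q$ has order $s=(L/N)^{1/2}$. Suppose the action gaps also have order $s$. Withholding a fraction $1/K$ of the data should then change the probability of a correct action by order $1/K$, and the value by order $s/K$. This far exceeds $N^{-1/2}$. Sample splitting and ordinary cross-validation would therefore evaluate the wrong quantity.

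We correct for this by removing the excess noise, in the sense of deconvolution. The correction must also enter the Bellman recursion, because the noise biases each maximum by order $s$.

#### 3.2.2 Cross-validation of a deconvolved policy

Fix a smooth, even, compactly supported $\chi$ that equals one on $[-1,1]$ and whose inverse Fourier transform satisfies $\|\check\chi\|_1^m<2/(1+\gamma)$. Appendix A constructs one. Let $\nu$ be the signed product measure on $\mathbb R^m$ whose factors have Fourier transform
$$\chi(t/W)\exp\{t^2/(2K-2)\}.$$
For $y,\sigma\in\mathbb R^m$, with $\sigma u$ the coordinatewise product, define
$$\psi(y;\sigma)=\int\max_a(y+\sigma u)_a\,\nu(du),\qquad g(y;\sigma)=\int\mathbf e(y+\sigma u)\,\nu(du).$$

Cut the sample into consecutive folds $I_1,\dots,I_K$ whose sizes differ by at most one. Let $N_k=N-|I_k|$, and let $J_k$ be $I_k$ with $\ell$ indices removed from each end. For each $k$:

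1. Run FQI on $I_k^c$. With its Bellman residuals $\widehat\varepsilon_{k,i}$, put $\widehat\sigma_k^2(z)=(NN_k)^{-1}\sum_{i\notin I_k}\widehat\kappa_{I_k^c}(z,S_i)^2\widehat\varepsilon_{k,i}^2$.
2. Run FQI on $I_k^c$ again, with $\max_aQ(x,a)$ replaced by $\psi(Q(x,\cdot);\widehat\sigma_k(x,\cdot))$. Call the output $\widetilde Q_k$.
3. Put $\widetilde\pi_k(\cdot|x)=g(\widetilde Q_k(x,\cdot);\widehat\sigma_k(x,\cdot))$.

The estimator is
$$\widetilde V=K^{-1}\sum_k\widehat V_{J_k}(\widetilde\pi_k).$$

The covariance between folds need not be negligible. To estimate it, let $\xi^+(x)=\sum_a\xi(x,a)$, take $\alpha_1$ from the computation of $\widehat V_{J_k}(\widetilde\pi_k)$, and put
$$\widehat\omega_k=\xi^\top\Big\{\frac1{|J_k|}\sum_{i\in J_k}\xi(S_i)\xi(S_i)^\top\Big\}^{-1}\Big\{\int\xi^+d\mathbb G+\frac\gamma{|J_k|}\sum_{i\in J_k}\xi^+(X_i')\xi(S_i)^\top\alpha_1\Big\}.$$
For $i\in I_k$ write $k(i)=k$ and $\widehat\omega_{(i)}=\widehat\omega_k(S_i)$. For $i'\notin I_k$, put
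$$\widehat\Gamma_{ii'}=N_k^{-1}\,\partial_{A_{i'}}g_{A_i}\big(\widetilde Q_k(X_i,\cdot);\widehat\sigma_k(X_i,\cdot)\big)\,\widehat\kappa_{I_k^c}\big((X_i,A_{i'}),S_{i'}\big),$$
where $\partial_a=\partial/\partial y_a$. With $\widehat\varepsilon_i$ the Bellman residuals of $\widehat Q$, define
$$\widetilde{\mathrm{se}}^2=\frac1{N^2}\sum_i\widehat\omega_{(i)}^2\widetilde\pi_{k(i)}(A_i|X_i)^2\widehat\varepsilon_i^2+\frac1{N^2}\sum_{k(i)\ne k(i')}\widehat\omega_{(i)}\widehat\omega_{(i')}\widehat\varepsilon_i^2\widehat\varepsilon_{i'}^2\widehat\Gamma_{ii'}\widehat\Gamma_{i'i}.\tag{2}$$
The second sum, over ordered pairs, is an analogue of the second-order Stein correction of Bellec and Zhang (2021).

**Theorem 2 (bidirectional asymptotics without a margin condition).** *Assume C1–C4, with C3 for $\pi^*$, and let $\mathbb G$ have density at most $c_0$. As either $n\to\infty$ or $T\to\infty$,*
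$$\frac{\widetilde V-V(\widehat\pi;\mathbb G)}{\widetilde{\mathrm{se}}}\xrightarrow{d}N(0,1),\qquad\widetilde{\mathrm{se}}=O_p\Big(\frac{a_N}{\sqrt N}\Big),\qquad 
a_N=\begin{cases}1,&d\ge2,\\(\log\log N)^{1/2},&d=1,\ D\ge1,\\(\log N)^{1/4},&d=1,\ D=0.\end{cases}$$
*Suppose in addition that the model and $\mathbb G$ are fixed, and that $a_N^2\,\mathrm{Leb}\{x:\operatorname{gap}(Q^*(x,\cdot))\le N^{-1/8}\}\to0$. Then*
$$N\widetilde{\mathrm{se}}^2-\int\sum_a\frac{\{\mu^{\pi^*}(x)\pi^*(a|x)\}^2\varsigma^2(x,a)}{\bar f(x,a)}\,dx\xrightarrow{p}0.\tag{3}$$

Thus $\widetilde V\pm z_{\alpha/2}\widetilde{\mathrm{se}}$ has uniform asymptotic coverage $1-\alpha$. For $d\ge2$, the extra condition says only that the optimal action is unique almost everywhere. The integral in (3) is the efficient variance for evaluating a known policy $\pi^*$ (Kallus and Uehara, 2022).

A single fold suffices for a general reference distribution, such as a point mass.

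**Theorem 3.** *Assume C1–C4, with C3 for $\pi^*$. For every $\mathbb G$,*
$$\{\widehat V_{J_1}(\widetilde\pi_1)-V(\widehat\pi;\mathbb G)\}/\widehat{\mathrm{se}}_{J_1}(\widetilde\pi_1)\xrightarrow{d}N(0,1).$$

#### 3.2.3 A lower bound

**Theorem 4.** *Let $d=1$, $D=0$, $1/2<p\le1$, $m=2$, $c_0\ge2$ and $L\asymp N^{1/(2p+1)}$, and let $\mathbb G$ be uniform. There is $c>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{\check V}\ \sup\ \Pr\Big\{|\check V-V(\widehat\pi;\mathbb G)|\ge\frac c{\sqrt N}\Big(\frac{\log N}{\log\log N}\Big)^{1/4}\Big\}\ge\frac13 .$$
*The infimum is over all estimators, and the supremum is over models satisfying C1–C3.*

## 4 Discussion

Our target is the value of the policy that will be deployed. Since this is at most the optimal value, the lower confidence limit is also valid for the optimal value. The two-sided interval of Theorem 2 covers the optimal value whenever the regret is $o_p(N^{-1/2})$. We do not claim two-sided coverage of the optimal value otherwise.

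SZLS allow any learner that satisfies A4. Our removal of A4 is for FQI with piecewise polynomials; smooth splines and neural networks are not covered. For $d=1$, Theorems 2 and 4 differ by $(\log\log N)^{1/4}$ when $D=0$, and we do not know whether $a_N$ can be removed when $D\ge1$. Finite-sample performance has not been studied.

## Appendix A: Some technical conditions

**Comparison with SZLS.** Apart from the range of $p$, C1 and C3 are their smoothness, boundedness and variance assumptions. Their conditions $L\ll\sqrt N$ and $L^{2p/d}\gg N$ force $p>d$.

The density bounds in C2 are their A2. Their A3(i) bounds the Gram matrix below on sieves that become dense in $L^2$, so it implies positivity almost everywhere. Their geometric ergodicity, $\|P_X^t(\cdot|x)-\mu\|_{TV}\le M(x)\rho^t$ with $\int M\mu<\infty$, implies our uniform version: integrate it against the first transition, whose density is at most a constant times $\mu$. For bounded $T$, our mixing bound is automatic.

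We assume the Markov property for the law of the reward, whereas SZLS state it for the mean only.

**Existence of $\chi$.** Convolve $1_{[-A-2,A+2]}$ with $(2A)^{-1}1_{[-A,A]}$ and with a smooth even probability density on $[-1,1]$. The result equals one on $[-1,1]$. By Cauchy–Schwarz and Plancherel, $\|\check\chi\|_1\le(1+2/A)^{1/2}$. Take $A$ large.

## Appendix B: Technical proofs

We write $A\prec a$, or $A=O_\prec(a)$, if $|A|=O_p(N^\eta a)$ for every $\eta>0$. Here the maximum is taken over all points, cells, folds and blocks under discussion. Constants $c,C>0$ may change between lines. Norms refer to Lebesgue measure, times counting measure on actions. Put
$$s=(L/N)^{1/2},\qquad\tau=s\Big\{\sum_j\mathbb G(C_j)^2\Big\}^{1/2}\ge N^{-1/2}.$$
For a bounded density, $\tau\asymp N^{-1/2}$. By C4,
$$L^{-p/d}\lesssim s,\qquad s\sqrt L\le N^{-\delta},\qquad s^2\le N^{-1/2-\delta}.$$

### B.1 A sketch for the proof of Theorem 2

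Lemma 1 linearizes the evaluation step. Lemma 2 controls spatial averages of discontinuous functions of the regression noise. Lemmas 3–5 use it to show that the surrogates and $\widehat\pi$ have the same value up to $o_p(\tau)$. Lemma 6 then compares the evaluation error with a sum of independent contributions from the cells. For $d\ge2$ its normalized variance stays bounded because $1/|x|$ is locally integrable.

### B.2 Preliminaries

**(P1) Mixing.** By C2, blocks separated by $\ell$ indices have a joint law within $CN\rho^\ell$ of independence. This is smaller than every power of $N$, so we treat them as independent.

For independent centered $d_1\times d_2$ matrices of norm at most $B$, with total variance parameter $v$, the norm of the sum exceeds $t$ with probability at most $(d_1+d_2)\exp\{-t^2/(2v+2Bt/3)\}$ (Tropp, 2012, Theorem 1.6). Apply this on residue classes modulo $\ell$. Centered sums of functions of our transitions are then $O_\prec(\sqrt v+B)$, with superpolynomially small failure probability. We call this Bernstein's inequality.

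**(P2) Design.** The initial density is at least $\mu/c_0^2$, and this bound propagates in time. Since $q$ is bounded, $f_i\asymp1$, and the state density at time $t$ is within $C\rho^t$ of $\mu$ in supremum norm. An interval $I$ contains at most two incomplete trajectories. Hence $\|\sum_{i\in I}(f_i-\bar f)\|_\infty\lesssim1$.

**(P3) Projections.** Let $\langle f,f'\rangle=\int ff'\bar f$. Let $\Pi$ and $\Pi'$ be the corresponding projections on $\mathcal H_L$ and $\mathcal H_{L'}$. The kernel $\kappa$ of $\Pi$ vanishes unless its arguments share a cell and an action, and $|\kappa|\lesssim L\asymp\kappa(z,z)$. So $\Pi$, and likewise $\Pi'$, is bounded on $L^1$, $L^2$ and $L^\infty$. By C1, $Pv$ has Hölder norm $O(\|v\|_1)$. Taylor approximation gives
$$\|\Pi Pv-Pv\|_\infty\lesssim L^{-p/d}\|v\|_1,\qquad\|\Pi Q^\pi-Q^\pi\|_\infty\lesssim L^{-p/d},\tag{4}$$
and similarly for $\Pi'$. If $I$ is the whole sample or some $I_k^c$, Bernstein's inequality gives $\widehat\kappa_I-\kappa\prec sL$. With probability tending to one, every cell contains $O(N/L)$ observations and $\mathcal S_I$ is bounded in supremum norm.

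**(P4) The kernel.** Since $W^2/K\to0$, each factor of $\nu$, dilated by $W$, converges to $\check\chi$ in Schwartz space. For large $N$, therefore, $g$ defines a signed policy, and $\psi$ is $2/(1+\gamma)$-Lipschitz in the maximum norm. For $\sigma_a\asymp s$,
$$|\psi-\max|\lesssim s,\qquad\sum_a|g_a(y)|(\max y-y_a)\lesssim s,\qquad|\nabla^jg|\lesssim(W/s)^j .$$
A small relative change $\eta$ in $\sigma$ changes $\psi$, $g$ and $\nabla g$ by $O(s\eta)$, $O(\eta)$ and $O(\eta W/s)$, respectively. Moreover,
$$s|\nabla g(y)|\lesssim W\{1+W\operatorname{gap}(y)/s\}^{-2}.\tag{5}$$
Indeed, derivatives of the density of $\nu$ integrate to zero, and $\mathbf e$ is constant within distance $\operatorname{gap}(y)/2$ of $y$.

Put $\sigma^2(z)=N^{-1}\langle\kappa(z,\cdot)^2,\varsigma^2\rangle\asymp s^2$. From now on, $\psi(Q)$ and $g(Q)$ denote the functions of $x$ obtained with this $\sigma$.

**(P5) Local averaging.** Let $\pi=g(Q)$ with $Q\in\mathcal H_L$. Split each cell into $M^d$ equal cubes, and let $\pi^{[M]}$ be the average of $\pi$ on each. Then
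$$\|\pi-\pi^{[M]}\|_2^2\lesssim\|\pi-\pi^{[M]}\|_1\lesssim1/M.\tag{6}$$
To see this, note that $Q$ and $\sigma^2$ are polynomials on a cell. For each $u$, the level sets of $\mathbf e(Q+\sigma u)$ are semialgebraic of bounded complexity. They therefore meet each line in boundedly many intervals. Averaging one coordinate at a time gives (6) for $\mathbf e(Q+\sigma u)$. Now integrate over $u$.

**The Gaussian model.** The regression noises are
$$Z=N^{-1}\sum_i\kappa(\cdot,S_i)\varepsilon_i,\qquad Z_k=N_k^{-1}\sum_{i\notin I_k}\kappa(\cdot,S_i)\varepsilon_i .$$
Both are $O_\prec(s)$. Let $\mathbb W_1,\dots,\mathbb W_K$ be independent Gaussian white noises with intensities
$$\lambda_k(dz)=N^{-2}\varsigma^2(z)\sum_{i\in I_k}f_i(z)\,dz.$$
A superscript $G$ means that every sum $N^{-1}\sum_{i\in I_k}\phi(S_i)\varepsilon_i$ is replaced by $\mathbb W_k(\phi)$. This preserves covariances.

For fixed $x$, the variables $Z^G(x,a)$ are independent $N(0,\sigma^2(x,a))$. By P2, the $Z_k^G(x,a)$ are independent with variances $\sigma^2(x,a)\{K/(K-1)+O(1/N)\}$. Convolving $N(0,K/(K-1))$ with a factor of $\nu$ gives the Fourier transform $\chi(t/W)e^{-t^2/2}$. This differs from $e^{-t^2/2}$ by $O_\prec(1/N)$ in $L^2$, together with two derivatives. Hence, whenever $|f(y)|\lesssim1+|y|/s$,
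$$\mathbb E\int f\big(Z_k^G(x,\cdot)+\sigma u\big)\nu(du)-\mathbb Ef\big(Z^G(x,\cdot)\big)\prec1/N.\tag{7}$$

### B.3 Proof of Theorem 1

**Lemma 1.** *There is a unique $w_\pi\in\mathcal H_{L'}$ with $\langle w_\pi,f-\gamma P(\pi f)\rangle=\int\pi f\,d\mathbb G$ for all $f\in\mathcal H_{L'}$. It satisfies $\|w_\pi\|_2\asymp|u_1|\gtrsim\sqrt N\tau$ and $\|\alpha_1^\top\xi-w_\pi\|_2\prec N^{-3\delta/2}|u_1|$. Moreover,*
$$\widehat V_J(\pi)-V(\pi;\mathbb G)-|J|^{-1}\sum_{i\in J}w_\pi(S_i)\varepsilon_i^\pi\prec N^{-1/2-\delta/2}|u_1|.$$

*Proof.* Let $Af=\gamma\Pi'P(\pi f)$. By (4), $\|A\|_{\infty\to\infty}\le\gamma_0+o(1)$ and $\|A\|_{1\to\infty}\lesssim1$. The Neumann series shows that $(I-A)^{-1}$ is bounded on $L^2$. The matrix $\Sigma=\mathbb E\widehat\Sigma_{\{1,\dots,N\}}$ is a Gram matrix with eigenvalues of order one, times the matrix of $I-A$. So $\|\Sigma\|+\|\Sigma^{-1}\|\lesssim1$ and $w_\pi=\xi^\top\Sigma^{-\top}u_1$. Testing $f\mapsto\int\pi f\,d\mathbb G$ on $f=\sum_j\mathbb G(C_j)1_{C_j}$ gives $|u_1|\gtrsim\sqrt N\tau$.

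The summands of $\widehat\Sigma_B$ have norms and second moments $O(L')$. By P1 and P2, $\|\widehat\Sigma_{B_j}-\Sigma\|\prec N^{-3\delta/2}$. This gives the bound on $\alpha_1$, and also
$$|\alpha_j|\asymp|u_j|\prec N^{-3\delta(j-1)/2}|u_1|.$$

Write $\Pi'Q^\pi=\beta^\top\xi$, so $|\beta|\lesssim1$. By (4),
$$Y_i=\varepsilon_i^\pi+\{\xi(S_i)-\gamma(\pi\xi)(X_i')\}^\top\beta+O(L'^{-p/d}).$$
The terms $\alpha_j^\top\widehat\Sigma_{B_j}\beta=(u_j-u_{j+1})^\top\beta$ telescope. Since the empirical Gram matrices are bounded,
$$\widehat V_J(\pi)-V(\pi;\mathbb G)=\sum_{j=1}^R\frac1{|B_j|}\sum_{i\in B_j}\alpha_j^\top\xi(S_i)\varepsilon_i^\pi-u_{R+1}^\top\beta+O_\prec(L'^{-p/d}|u_1|).$$
The last two terms are within the stated remainder. Each $\alpha_j$ is determined before $B_j$. By Azuma's inequality with predictable ranges, the $j$th average is $O_\prec(|\alpha_j||B_j|^{-1/2})$. For $j\ge2$ this is also within the remainder. So are the errors from replacing $\alpha_1^\top\xi$ by $w_\pi$, and then $B_1$ by $J$. ∎

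By Bernstein's inequality, $|J|^{-1}\sum_J\xi(S_i)\xi(S_i)^\top(\varepsilon_i^\pi)^2$ is within $o_p(1)$ of its mean, whose eigenvalues have order one. Divide the martingale in Lemma 1 by its standard deviation. Its squared increments sum to $1+o_p(1)$, and its increments are $O\{(L'/|J|)^{1/2}\}=o(1)$. These two conditions imply a standard normal limit (McLeish, 1974).

The same matrix bounds in $\mathcal H_L$ show that the temporal difference fit has coefficient error $O_\prec(s)$. Its supremum error is then $O_\prec(s\sqrt L)=o_p(1)$. Together with Lemma 1, this makes $\widehat{\mathrm{se}}_J(\pi)$ ratio-consistent. All bounds are uniform in $\pi$, so P1 gives the last assertion of the theorem. ∎

### B.4 Averages over cells

Fix $k$. Let $\zeta(x)=s^{-1}(Z(x,\cdot),Z_k(x,\cdot))\in\mathbb R^{2m}$. Its covariance has eigenvalues between $c/K$ and $C$. For $x\in C_j$ put $\zeta^\circ(x)=\zeta(x)+sK^2\Xi_j$. Here the $\Xi_j$ are auxiliary i.i.d. vectors, independent of the data, with a Schwartz density and a characteristic function supported in the unit ball.

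**Lemma 2.** *Let $f_x(y)$ be jointly measurable with $|f_x(y)|\lesssim1+|y|$. Let $h$ be a bounded measurable map from $\mathbb X$ to a separable Hilbert space. Then*
$$\mathbb E\Big\|\int h(x)\{f_x(\zeta^\circ(x))-\mathbb Ef_x(\zeta^G(x))\}\,\mathbb G(dx)\Big\|\lesssim\frac\tau s\Big[\sup_x\{\mathbb Ef_x(\zeta^G(x))^2\}^{1/2}+N^{-c}\Big].$$

*Proof.* *Step 1.* We use a transfer-operator recursion of Nagaev type. Consider one trajectory. Let $H_t$ be a real function of its $t$th transition, with conditional mean zero given $X_t$. Suppose $|H_t|\le\beta1_B(X_t)$, where $\beta\le1$ and $\mathrm{Leb}(B)\le2/L$. With $y_t=e^{\mathrm iH_t}-1$, we claim that
$$\mathbb Ee^{\mathrm i\sum_tH_t}=\exp\Big\{\sum_t\mathbb Ey_t+O(T\beta^3/L^2)\Big\}.\tag{8}$$
Starting from $v_T=0$, define backwards
$$e_t(x)=\mathbb E[y_t\{1+v_{t+1}(X_{t+1})\}|X_t=x],\qquad c_t=1+\mathbb Ee_t(X_t),\qquad v_t=\frac{P_Xv_{t+1}+e_t-\mathbb Ee_t(X_t)}{c_t}.$$
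Then $\mathbb Ev_t(X_t)=0$, and the left side of (8) equals $\prod_tc_t$. The mean-zero property and boundedness of $q$ give
$$|\mathbb E(y_t|X_t)|\le\beta^21_B,\qquad|e_t-\mathbb E(y_t|X_t)|\lesssim\beta\|v_{t+1}\|_11_B .$$
Boundedness of $q$ and C2 give $\|P_X^j\{e_{t+j}-\mathbb Ee_{t+j}(X_{t+j})\}\|_1\lesssim\rho^j\|e_{t+j}\|_1$.

Suppose $\|v_{t'}\|_1\le\beta$ for all $t'>t$. Then $\|e_{t'}\|_1+|c_{t'}-1|\lesssim\beta^2/L$ for $t'\ge t$. Unrolling the recursion gives $\|v_t\|_1\lesssim\beta^2/L$, which is at most $\beta$ for large $L$. By induction these bounds hold for every $t$. Hence $\log c_t=\mathbb Ey_t+O(\beta^3/L^2)$, proving (8).

*Step 2.* Let $x,x'$ lie in different cells, and let $|t|,|t'|\le1/(sK^2)$. Apply (8) to $t^\top\zeta(x)+t'^\top\zeta(x')$, with $\beta\asymp su$ and $u=|t|+|t'|$, and multiply over trajectories. The joint characteristic function equals
$$\exp\{\Psi_x(t)+\Psi_{x'}(t')+O(su^3/L)\}.$$
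The main term splits exactly, because no transition starts in both cells. By Taylor expansion,
$$\Psi_x(t)=-\tfrac12\operatorname{Var}\{t^\top\zeta(x)\}+O(s|t|^3),\qquad\operatorname{Re}\Psi_x(t)\le-c|t|^2/K.$$

These are all the frequencies present in $\zeta^\circ$. By Fourier inversion, the density of $\zeta^\circ(x)$ is within $O_\prec(s)$ of that of $\zeta^G(x)$ in supremum norm. Likewise, the joint density at $x,x'$ is within $O_\prec(s/L)$ of the product of its marginals. All moments of $\zeta^\circ$ are $O_\prec(1)$. Truncating at radius $N^\eta$ extends both bounds to $L^1$ with any polynomial weight.

*Step 3.* The mean of $f_x(\zeta^\circ(x))$ therefore differs from its Gaussian value by $O_\prec(s)$, and $s\le N^{-\delta}L^{-1/2}\le N^{-\delta}\tau/s$. In the variance of the integral, pairs in different cells contribute $O_\prec(s/L)$. Pairs in the same cell contribute at most $C(\tau/s)^2\{\sup_x\mathbb Ef_x(\zeta^G(x))^2+O_\prec(s)\}$. ∎

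Let $\theta,\theta'$ be deterministic functions within $O(s)$ of $Q^*$ in supremum norm. Let $F_x(y)$ be either
$$\max y-V^*(x)\qquad\text{or}\qquad\sum_a\mathbf e_a(y)\theta'(x,a)-V^*(x),$$
and put $\widetilde F_x(y)=\int F_x(y+\sigma u)\nu(du)$. We suppress $x$ below.

**Lemma 3.** *Let $h$ be as in Lemma 2. Simultaneously for all $k$ and all possibly random $e,e'$ with supremum norm at most $sL^{-1/4}$,*
$$\Big\|\int h\{F(\theta+Z+e)-\mathbb EF(\theta+Z^G)\}\,d\mathbb G\Big\|\le C\|e\|_\infty+O_p(\tau),\tag{9}$$
$$\Big\|\int h\{\widetilde F(\theta+Z_k+e')-F(\theta+Z+e)\}\,d\mathbb G\Big\|\le C(\|e\|_\infty+\|e'\|_\infty)+R_k.\tag{10}$$
*Here $0\le R_k\prec\tau$, and both $R_1$ and $K^{-1}\sum_kR_k$ are $o_p(\tau)$. The constant $C$ depends on $\theta,\theta'$ only through the constant in $O(s)$.*

*Proof.* Both choices satisfy $|F(\theta+y)|\lesssim s+|y|$. For $t\le s$, let
$$\operatorname{osc}_tF(y)=\sup_{|e|_\infty\le t}|F(y+e)-F(y)|.$$
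For the first choice this is at most $t$. For the second it is at most $\sum_{a\ne a'}|\theta'_a-\theta'_{a'}|1\{|y_a-y_{a'}|\le2t\}$, and $|\theta'_a-\theta'_{a'}|\le|\theta_a-\theta_{a'}|+Cs$. A Gaussian contrast with mean $v$ and variance of order $s^2$ falls in $[-2t,2t]$ with probability $O\{(t/s)e^{-cv^2/s^2}\}$. Thus $\operatorname{osc}_tF(\theta+Z^G)$ has mean $O(t)$ and second moment $O(st)$. A shift by $\sigma u$ multiplies these bounds by at most $C(1+|u|)^2$. They therefore also hold for $\operatorname{osc}_t\widetilde F(\theta+Z_k^G)$.

Replacing $\zeta$ by $\zeta^\circ$ changes $Z$ and $Z_k$ by $O_\prec(s^2)$, which we absorb in $e,e'$. Apply Lemma 2 to $s^{-1}\operatorname{osc}_t$, for every $k$ and every dyadic $t\in[N^{-1},4sL^{-1/4}]$. There are only polylogarithmically many cases. By Markov's inequality, all the integrated oscillations are simultaneously at most $Ct+o_p(\tau)$. It remains to treat $e=e'=0$, with $\zeta^\circ$ in place of $\zeta$.

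Now (9) follows directly from Lemma 2. For (10), the Gaussian difference $\widetilde F(\theta+Z_k^G)-F(\theta+Z^G)$ has mean $O_\prec(s/N)$ by (7). Its second moment is $o(s^2)$, uniformly in $x$ and $k$. Indeed, $|Z_k^G+\sigma u-Z^G|\le s/\sqrt W$ outside a set of measure $o(1)$ under $\Pr\otimes|\nu|$. Use the oscillation bound off that set and the growth bound on it. Lemma 2 then bounds the expected norm by $o(\tau)$, uniformly in $k$. ∎

### B.5 The learned policies

Fix $p'\in(d/2,p)$. Let $\mathfrak h$ be the $L^2$-Sobolev space of order $p'$, with one copy for each action. It embeds compactly in the continuous functions, and $h(y)=q(y|\cdot)$ is bounded in $\mathfrak h$. With this $h$ and Lebesgue measure, Lemma 3 bounds $\|P\{\cdots\}\|_{\mathfrak h}$, with $\tau=N^{-1/2}$.

Define $\bar\theta,\widehat\theta,\widehat\theta_k\in\mathcal H_L$ by
$$\bar\theta=\Pi\{r+\gamma P\,\mathbb E\max(\bar\theta+Z^G)\},\qquad\widehat\theta=\Pi\{r+\gamma P\max(\widehat\theta+Z)\},\qquad\widehat\theta_k=\Pi\{r+\gamma P\psi(\widehat\theta_k+Z_k)\}.$$
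By (4) and P4, these maps are supremum-norm contractions with modulus at most $\gamma_0+o(1)$. Put $\bar\pi=\mathbb E\,\mathbf e(\bar\theta+Z^G)$. Contraction gives $\|\bar\theta-Q^*\|_\infty\lesssim s$. Hence $V^*-\bar\pi Q^*\lesssim s$ and $\|Q^{\bar\pi}-Q^*\|_\infty\lesssim s$. Evaluating the last two maps at $\bar\theta$ and using Lemma 3 gives
$$\|\widehat\theta-\bar\theta\|_\infty=O_p(N^{-1/2}),\qquad\widehat\theta_k-\bar\theta\prec N^{-1/2}.\tag{11}$$

**Lemma 4.** *We have $\widehat Q-\widehat\theta-Z\prec s^2$, $\ \widetilde Q_k-\widehat\theta_k-Z_k\prec s^2$ and $\widehat\sigma_k/\sigma-1\prec s$.*

*Proof.* Let $I=I_k^c$ and $\mathcal TQ=\mathcal S_I[Y+\gamma\psi(Q)(X')]$. The argument for $\widehat Q$ is the same, with the whole sample and $\max$ in place of $I$ and $\psi$.

*Step 1: contraction.* Put $\mathcal E(v)=\mathcal S_I[v(X')]-\Pi Pv$. By P3, $\mathcal S_I[\varepsilon]-Z_k\prec s^2$. Since $Q^*-\Pi Q^*$ is $O(s)$ and orthogonal to $\mathcal H_L$, also $\mathcal S_I[Q^*(S)]-\Pi Q^*\prec s^2$. Therefore
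$$\mathcal TQ=Z_k+\Pi\{r+\gamma P\psi(Q)\}+\gamma\mathcal E(\psi(Q)-V^*)+O_\prec(s^2),\tag{12}$$
with a remainder that does not depend on $Q$.

Let $\phi$ range over the rescaled monomials of degree at most $D$ on each cell and action, so $|\phi|\le1$. Put $\Lambda_I(v)=\sum_{i\in I}\phi(S_i)\{v(X_i')-Pv(S_i)\}$. By (4),
$$\|\mathcal E(v)\|_\infty\lesssim s^2\max_\phi|\Lambda_I(v)|+s\|v\|_\infty.\tag{13}$$
The functions $v=\psi(Q)-\psi(Q')$, with $Q,Q'$ in a fixed supremum-norm ball of $\mathcal H_L$, have an $N^{-3}$-net of log-cardinality $O(L\log N)$. The martingale $\Lambda_I(v)$ has $O(N/L)$ nonzero terms. Azuma's inequality and a union bound give, uniformly in these $v$,
$$|\Lambda_I(v)|\lesssim(N\log N)^{1/2}\|v\|_\infty+N^{-1}\tag{14}$$
with probability tending to one. Since $s^2\sqrt N\le N^{-\delta}$, on this ball
$$\|\mathcal TQ-\mathcal TQ'\|_\infty\le\{\gamma_0+o(1)\}\|Q-Q'\|_\infty+N^{-1}.$$

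Also $\mathcal T\Pi Q^*-\Pi Q^*\prec s$. So the iterates stay bounded, and after $K$ steps they are within $O_\prec(s)$ of $Q^*$. The same holds for ordinary FQI on $I$. Thus $\widehat\varepsilon_{k,i}-\varepsilon_i\prec s$, and Bernstein's inequality gives $\widehat\sigma_k/\sigma-1\prec s$. By P4, using $\widehat\sigma_k$ perturbs each iteration by $O_\prec(s^2)$.

It now suffices to show that $\widehat\theta_k+Z_k$ is a fixed point of $\mathcal T$ up to $O_\prec(s^2)$. By (11)–(14), this follows from
$$\Lambda_I(\psi(\bar\theta+Z_k)-V^*)\prec1.\tag{15}$$

*Step 2: proof of (15).* We adapt the dyadic argument of Bousquet et al. (2020). Bisect $\{1,\dots,N\}$ repeatedly until the intervals have length of order $L$. For a dyadic interval $J$, delete from $Z_k$ all terms within distance $\ell$ of $J$. Let $v_J$ be the resulting version of $\psi(\bar\theta+Z_k)-V^*$.

At the root, $v_J$ is deterministic and $O(s)$, so $\Lambda_I(v_J)\prec s(N/L)^{1/2}=1$.

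If $J$ has parent $J^+$, Bernstein's inequality gives $v_J-v_{J^+}\prec s^2(|J|/L)^{1/2}$. By P1, this function is independent of the data in $J$. A second application gives
$$\Lambda_{I\cap J}(v_J-v_{J^+})\prec s^2|J|/L.$$
These terms sum to $O_\prec(1)$ at each of the $O(\log N)$ levels.

At a leaf, $v_J$ is within $O_\prec(s^2)$ of the function in (15). The $O(N/L)$ observations in a cell therefore contribute a final error $O_\prec(1)$. Telescoping proves (15). ∎

**Lemma 5.** *Let $\Delta_k=|V(\widetilde\pi_k;\mathbb G)-V(\widehat\pi;\mathbb G)|$. Then $\Delta_1$ and $K^{-1}\sum_k\Delta_k$ are $o_p(\tau)$. Also $V(\widehat\pi;\mathbb G)-V(\bar\pi;\mathbb G)=O_p(\tau)$ and $V^{\widetilde\pi_k}-V^*\prec s$.*

*Proof.* For signed policies $\pi,\pi'$,
$$V^\pi-V^{\pi'}=(\pi-\pi')Q^{\pi'}+\pi(Q^\pi-Q^{\pi'}),\qquad Q^\pi-Q^{\pi'}=\gamma P(V^\pi-V^{\pi'}).$$
Contraction in supremum norm, followed by $\|Pv\|_{\mathfrak h}\lesssim\|v\|_\infty$, gives
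$$\|Q^\pi-Q^{\pi'}\|_{\mathfrak h}\lesssim\|P\{(\pi-\pi')Q^{\pi'}\}\|_{\mathfrak h},\tag{16}$$
$$|V(\pi;\mathbb G)-V(\pi';\mathbb G)|\lesssim\Big|\int(\pi-\pi')Q^{\pi'}d\mathbb G\Big|+\|P\{(\pi-\pi')Q^{\pi'}\}\|_{\mathfrak h}.\tag{17}$$
By P4 and Lemma 4, $(\widetilde\pi_k-\pi^*)Q^*\prec s$, which proves the last assertion.

Next take $(\pi,\pi')=(\widehat\pi,\bar\pi)$, and apply (9) with $(\theta,\theta')=(\bar\theta,Q^{\bar\pi})$, using (11) and Lemma 4. This proves the second assertion, and shows that $\|Q^{\widehat\pi}-Q^{\bar\pi}\|_{\mathfrak h}=O_p(N^{-1/2})$. Also by (9), $\widehat\theta-\bar\theta$ is the image under $\Pi$ of a function of $\mathfrak h$-norm $O_p(N^{-1/2})$.

Fix $\eta>0$. By compactness of the embedding, there is a list of deterministic pairs $(\theta,\theta')$, of size independent of $N$, with the following property. With probability at least $1-\eta$, some pair satisfies
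$$\|\widehat\theta-\theta\|_\infty+\|Q^{\widehat\pi}-\theta'\|_\infty\le\eta N^{-1/2}.$$
Since $N^{-1/2}=o(s)$, all listed functions are eventually within $Cs$ of $Q^*$, with $C$ independent of $\eta$.

Work on this event. Let $R_k$ denote a constant multiple of the sum of the remainders in (10) over the list. By contraction and (10),
$$\|\widehat\theta_k-\widehat\theta\|_\infty\lesssim\|P\{\psi(\widehat\theta+Z_k)-\max(\widehat\theta+Z)\}\|_{\mathfrak h}\le C\eta N^{-1/2}+R_k .$$
Apply (10) again, now with the second choice of $F$, $e=\widehat Q-\theta-Z$ and $e'=\widetilde Q_k-\theta-Z_k$. These perturbations are $O_\prec(N^{-1/2})$, so they are admissible. Replacing $\sigma$ by $\widehat\sigma_k$ costs $O_\prec(s^2)$, because $F(\widetilde Q_k+\sigma u)\prec s(1+|u|)$. Then (17), with $(\pi,\pi')=(\widetilde\pi_k,\widehat\pi)$, gives
$$\Delta_k\le C\eta N^{-1/2}+R_k+O_\prec(s^2).$$
Since $\eta$ is arbitrary, the first assertion follows. ∎

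### B.6 Proof of Theorem 3

By Lemma 5, $\widetilde\pi_1$ satisfies C3 with $2c_0$ in place of $c_0$, with probability tending to one. Theorem 1 applies to it on $J_1$. By Lemma 1, the standard error is at least of order $\tau$, while $\Delta_1=o_p(\tau)$. ∎

### B.7 Proof of Theorem 2

We need one more lemma, proved by Lindeberg's method.

**Lemma 6.** *Let $H_i=(H_{i1},\dots,H_{iL})$ be a function of the $i$th transition with conditional mean zero given $S_i$. Suppose $H_{ij}$ has dimension $N^{o(1)}$ and $|H_{ij}|\le sN^{o(1)}1_{C_j}(X_i)$. Put $\zeta_j=\sum_iH_{ij}$, and let the $\zeta_j^G$ be independent centered Gaussian vectors with the same covariances. If the derivatives of $f_j$ of orders one to four are bounded by $N^{o(1)}$, then*
$$\mathbb E\exp\Big\{\mathrm iL^{-1/2}\sum_jf_j(\zeta_j)\Big\}-\mathbb E\exp\Big\{\mathrm iL^{-1/2}\sum_jf_j(\zeta_j^G)\Big\}\to0 .$$

*Proof.* Let $\Psi$ be the exponential, viewed as a function of $(\zeta_1,\dots,\zeta_L)$. Its partial derivatives of orders one to four are $O_\prec(L^{-1/2})$. The matrix $\Omega_i=\mathbb EH_iH_i^\top$ is block diagonal, and its absolute entries sum to $O_\prec(s^2)$. Let $\Psi_i$ be $\Psi$ convolved with $N(0,\sum_{i'>i}\Omega_{i'})$, and let $U_i=\sum_{i'\le i}H_{i'}$. The heat equation and Taylor's formula give
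$$\Psi_{i-1}=\Psi_i+\tfrac12\operatorname{tr}(\Omega_i\nabla^2\Psi_i)+O_\prec(s^4L^{-1/2}),$$
$$\mathbb E\{\Psi_i(U_i)-\Psi_i(U_{i-1})\}=\tfrac12\mathbb E\{H_i^\top\nabla^2\Psi_i(U_{i-1})H_i\}+O_\prec(s^3L^{-1/2}).$$
In the Hessian, replacing $U_{i-1}$ by $U_{i-\ell}$ costs $O_\prec(s^3L^{-1/2})$. By P1, $H_iH_i^\top$ may then be replaced by $\Omega_i$. So the second-order terms cancel in $\mathbb E\Psi_i(U_i)-\mathbb E\Psi_{i-1}(U_{i-1})$. The total error is $O_\prec(Ns^3L^{-1/2})=O_\prec(N^{-\delta})$. ∎

*Step 1: reduction.* Put
$$\pi_k^\circ=g(\bar\theta+Z_k),\qquad\omega=\Pi'(\mu^{\bar\pi}/\bar f),\qquad\mathcal M=N^{-1}\sum_i\omega(S_i)\pi^\circ_{k(i)}(A_i|X_i)\varepsilon_i .$$
The function $\omega$ is deterministic and bounded. By (11), Lemma 4 and P4, $\widetilde\pi_k-\pi_k^\circ\prec L^{-1/2}$.

The integral operator in (1) is an $L^1$ contraction and maps $L^1$ boundedly to $L^\infty$. Hence
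$$\|\mu^{\widetilde\pi_k}-\mu^{\bar\pi}\|_2\lesssim\Big\|\int\mu^{\bar\pi}(x)\sum_a(\widetilde\pi_k-\bar\pi)(a|x)q(\cdot|x,a)\,dx\Big\|_2\prec L^{-1/2}.\tag{18}$$
The last bound uses (7) and Lemma 2 with values in $L^2$.

By (1), $\mu^\pi\pi/\bar f$ satisfies the equation defining $w_\pi$ for every bounded $f$. Projecting it on $\mathcal H_{L'}$ changes that equation by $O(L'^{-p/d}\|f\|_1)$ for $f\in\mathcal H_{L'}$, by (4). The bounded inverse in Lemma 1 therefore gives
$$\|w_\pi-\Pi'(\mu^\pi\pi/\bar f)\|_2\lesssim L'^{-p/d}.\tag{19}$$
Now $\Pi'$ commutes with multiplication by functions that are constant on each fine cell and action. Combining (6), (18) and (19) gives $\|w_{\widetilde\pi_k}-\omega\pi_k^\circ\|_2\prec N^{-c}$.

Condition on the data outside fold $k$ and apply Lemma 1. Its martingale changes by $O_\prec(N^{-1/2-c})$ when $w_{\widetilde\pi_k}\varepsilon_i^{\widetilde\pi_k}$ is replaced by $\omega\pi_k^\circ\varepsilon_i$. Restoring the trimmed indices is negligible. With Lemma 5, we obtain
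$$\widetilde V-V(\widehat\pi;\mathbb G)=\mathcal M+o_p(N^{-1/2}).\tag{20}$$

*Step 2: the Gaussian variance.* In the Gaussian model, $\mathcal M^G=\sum_k\mathbb W_k(\omega\pi_k^\circ)$, where $\pi_k^\circ$ is independent of $\mathbb W_k$. This is a Skorokhod integral. Such an integral, with smooth integrand $u$, has mean zero and variance $\mathbb E\|u\|^2+\mathbb E\operatorname{tr}(\nabla u\circ\nabla u)$, where $\nabla$ is the Malliavin derivative (Nualart, 2006, Proposition 1.3.1). Thus $v_N^2=N\operatorname{Var}\mathcal M^G$ is given by
$$v_N^2=N\sum_k\mathbb E\int(\omega\pi_k^\circ)^2d\lambda_k+N\sum_{k\ne l}\mathbb E\iint\omega(z)\omega(z')\Gamma_k(z,z')\Gamma_l(z',z)\lambda_k(dz)\lambda_l(dz'),\tag{21}$$
where, for $z=(x,a)$ and $z'=(x',a')$,
$$\Gamma_k(z,z')=(N/N_k)\,\partial_{a'}g_a\big((\bar\theta+Z_k^G)(x,\cdot)\big)\,\kappa((x,a'),z').$$
We claim that
$$1\lesssim v_N^2\lesssim a_N^2.\tag{22}$$

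By (6), $\langle\omega,\pi_k^\circ\rangle=\int\mu^{\bar\pi}+o(1)=(1-\gamma)^{-1}+o(1)$. So the covariance of $\mathcal M^G$ with $\sum_k\mathbb W_k(\varsigma^{-2})$ has order $1/N$. The latter variable has variance $O(1/N)$, and Cauchy–Schwarz gives the lower bound.

The first term of (21) is $O(1)$. The second is at most, in absolute value,
$$CL\sum_j\iint_{C_j^2}B(x,x')\,dx\,dx',\qquad B(x,x')=\max_{k,l}s^2\,\mathbb E\,|\nabla g(\bar\theta+Z_k^G)(x)|\,|\nabla g(\bar\theta+Z_l^G)(x')| .\tag{23}$$
By (5), $B$ is bounded by finitely many terms $C\,\mathbb E\,\varphi(U)\varphi(U')$, where $\varphi(t)=W(1+W|t|)^{-2}$. Here $U$ and $U'$ are contrasts between two actions, divided by $s$, at $x$ and $x'$. They are jointly Gaussian, with variances of order one. Since $\int\varphi=2$ and $\varphi\le W$, we get $B\lesssim W$.

Suppose $D\ge1$, which is automatic when $d\ge2$. Let $\Phi(x)$ be the vector of rescaled monomials on the cell. The folds other than $k$ and $l$ contribute a common Gaussian coefficient vector with covariance bounded below. Therefore
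$$\operatorname{Var}(U'|U)\gtrsim\inf_{t\in\mathbb R}|\Phi(x')-t\Phi(x)|^2\gtrsim L^{2/d}|x-x'|^2 .$$
For the last inequality, test against an affine function that vanishes at $x$. Conditioning on $U$ now gives
$$B(x,x')\lesssim\min\{W,(L^{1/d}|x-x'|)^{-1}\}.$$
Its average over $x'\in C_j$ is $O(1)$ for $d\ge2$ and $O(\log W)$ for $d=1$, uniformly in $x$. This proves (22).

*Step 3: asymptotic normality.* Replace $\pi_k^\circ$ by its local average in (6), with $M=K^2$. Condition on the other folds, one fold at a time. Both $\mathcal M$ and $\mathcal M^G$ change by $O_p\{K(NKM)^{-1/2}\}=o_p(N^{-1/2})$.

Let $\zeta_j$ list the sums $s\sum_{i\in I_k}\phi(S_i)\varepsilon_i$ for all $k$ and for two groups of functions $\phi$. The first group consists of the rescaled monomials on $C_j$, for each action. The second consists of the restrictions of $\omega$ to one subcube of $C_j$ and one action. After local averaging,
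$$\sqrt N\mathcal M=L^{-1/2}\sum_jf_j(\zeta_j).$$
The function $f_j$ is linear in the second group of coordinates. By P4, its coefficients have polylogarithmic derivatives in the first group. Truncate the second group smoothly at $\exp(\sqrt{\log N})$. This changes nothing, with probability tending to one. Lemma 6 then applies to $tf_j/v_N$ for every fixed $t$.

In the Gaussian model, the contributions of the cells to $\sqrt{NL}\,\mathcal M^G$ are independent and centered, with fourth moments $O(K^2)$. Lyapunov's theorem and (22) give
$$\sqrt N\mathcal M/v_N\xrightarrow{d}N(0,1).\tag{24}$$

*Step 4: the standard error.* Replace the averages in $\widehat\omega_k$ by their population versions, and $\alpha_1^\top\xi$ by $w_\pi$, where $\pi=\widetilde\pi_k$. By Bernstein's inequality and Lemma 1, this costs $O_\prec(N^{-c})$ in $L^2$. The resulting element of $\mathcal H_{L'}$ represents the functional
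$$f\mapsto\int f^+d\mathbb G+\gamma\langle w_\pi,Pf^+\rangle,\qquad f^+=\sum_af(\cdot,a).$$
By (1), (4) and (19), this functional equals $\int\mu^\pi f^++O(L'^{-p/d}\|f\|_2)$. So (18) gives $\|\widehat\omega_k-\omega\|_2\prec N^{-c}$. The same bound holds in the empirical norm on $I_k$, since both functions lie in $\mathcal H_{L'}$.

Next, $\widehat\varepsilon_i-\varepsilon_i\prec s$. Evaluate $\Gamma_k$ at the actual noise $Z_k$. By Lemma 4, P3 and P4,
$$\widehat\Gamma_{ii'}\prec s,\qquad\widehat\Gamma_{ii'}-\Gamma_{k(i)}(S_i,S_{i'})/N\prec sL^{-1/2}.$$
These quantities vanish unless $X_i$ and $X_{i'}$ share a cell, and each cell has $O(s^{-2})$ observations. By Cauchy–Schwarz, substituting $\omega,\pi_k^\circ,\varepsilon_i,\Gamma_k/N$ in (2) changes $N\widetilde{\mathrm{se}}^2$ by $o_p(1)$. What remains is (21) without expectations, with $\lambda_k$ replaced by $N^{-2}\sum_{i\in I_k}\varepsilon_i^2\delta_{S_i}$.

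On a cell, $\kappa$ has bounded rank. So each double integral is a bounded sum of products of single integrals. Their integrands are smooth functions of the boundedly many coefficients of $Z_k/s$ on that cell. Apply Bernstein's inequality on a polynomial-size net of these coefficients. For an integrand of size $O_\prec(1)$, each single integral is $O_\prec(1/(NL))$, and differs from its $\lambda_k$ version by $O_\prec(s/(NL))$. Restoring $\lambda_k$ thus costs $O_\prec(s)$ in total.

We have shown that $N\widetilde{\mathrm{se}}^2=L^{-1}\sum_j\Theta_j(\zeta_j)+o_p(1)$. Here the $\Theta_j$ and their derivatives are polylogarithmically bounded, and $L^{-1}\sum_j\mathbb E\Theta_j(\zeta_j^G)=v_N^2$. Apply Lemma 6 to $tL^{-1/2}\{\Theta_j-\mathbb E\Theta_j(\zeta_j^G)\}$, and Chebyshev's inequality in the Gaussian model. It follows that $N\widetilde{\mathrm{se}}^2-v_N^2\to0$ in probability. With (20), (22) and (24), this proves the first part of the theorem.

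*Step 5: efficiency.* Let $E_N=\{x:\operatorname{gap}(Q^*(x,\cdot))\le N^{-1/8}\}$. Points $x\in E_N$ contribute $O\{a_N^2\mathrm{Leb}(E_N)\}=o(1)$ to (23). The other points contribute $o(1)$, by (5) and $s\le N^{-1/4}$.

Similarly, $\bar\pi\to\pi^*$ in $L^2$, and $\mathbb E\|\pi_k^\circ-\pi^*\|_2^2\to0$ uniformly in $k$. As in (18), $\mu^{\bar\pi}\to\mu^{\pi^*}$ in $L^2$. For a fixed model, $\bar f$ depends only on $T$ and converges uniformly as $T\to\infty$. So the functions $\mu^{\pi^*}/\bar f$ form a relatively compact subset of $L^2$, and $\|\omega-\mu^{\pi^*}/\bar f\|_2\to0$. The first term of (21) now gives (3). ∎

### B.8 Proof of Theorem 4

We compare two priors with prescribed moments, in the manner of Cai and Low (2011).

*The submodel.* Let $R=\lfloor c_1\log N/\log\log N\rfloor$, with $c_1$ small. Let $\phi$ be a trapezoid on $[0,1]$ that vanishes at the endpoints, with $\int\phi=1$, $\phi\le1+1/R$ and Lipschitz constant $O(R)$. Let the states be i.i.d. uniform and the actions be fair coins in $\{0,1\}$. Given these, let the rewards be independent signs with means
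$$r(x,a)=(2a-1)s\,\vartheta_j\,\phi(Lx-j+1),\qquad x\in C_j,\quad|\vartheta_j|\le R^{-2}.$$
The Hölder norm of $r$ is $O(sL^p/R)=o(1)$, so C1–C3 hold.

In this submodel $Pv$ is constant. Hence $\bar\theta(x,1)-\bar\theta(x,0)=2s\vartheta_j$ on $C_j$. Also $\sigma^2=2s^2\{1+O(s^2)\}$. Let $\Phi$ now denote the standard normal distribution function. By Lemma 5, uniformly over the submodel,
$$V(\widehat\pi;\mathbb G)=\frac{s}{(1-\gamma)L}\sum_jF(\vartheta_j)+O_p(N^{-1/2}),\qquad F(\vartheta)=\vartheta\{2\Phi(\vartheta)-1\}.\tag{25}$$
The nonzero Taylor coefficients of $F$ are
$$F_{2j+2}=\frac{(2/\pi)^{1/2}(-1)^j}{2^jj!(2j+1)}.$$
By Stirling's formula, $F_k^2k!\asymp k^{-1/2}$ for even $k\ge2$. Hence $S=\sum_{k\le R}F_k^2k!\asymp\sqrt R$.

*The priors.* Put $t=c_2(LS)^{-1/2}$, with $c_2$ small. A polynomial of degree at most $2R$ that is bounded by one on $[-R^{-2},R^{-2}]$ has $k$th coefficient at most $C^RR^{2k}$. By the Hahn–Banach theorem, this interval carries a signed measure $\Delta$ with moments
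$$m_k=tF_kk!\quad(0\le k\le R),\qquad m_k=0\quad(R<k\le2R),$$
and total variation at most $tC^RR^{2R}\sqrt{R!}$. For small $c_1$, this bound is $o(1)$. For $k>2R$, it implies $|m_k|/\sqrt{k!}\le t(C/R)^k$. Consequently,
$$\int F\,d\Delta=t\{S+o(1)\},\qquad\sum_km_k^2(1+4/R)^k/k!\lesssim t^2S=c_2^2/L.\tag{26}$$
Let $\Lambda_0$ be the negative part of $\Delta$, completed to a probability measure by an atom at zero. Let $\Lambda_1=\Lambda_0+\Delta$. Draw the $\vartheta_j$ independently from $\Lambda_0$ or from $\Lambda_1$.

*The distance between the mixtures.* Condition on all states and actions, whose law does not depend on $\vartheta$. In cell $j$, the likelihood ratio against $\vartheta_j=0$ is $\prod_i(1+\vartheta_ju_iY_i)$, where $|u_i|\le s(1+1/R)$. With probability tending to one, $\sum_iu_i^2\le1+4/R$ in every cell.

Under $\vartheta_j=0$, the products of distinct $Y_i$ are orthonormal. So the squared $L^2$ distance between the two mixture likelihood ratios is at most $\sum_km_k^2(\sum_iu_i^2)^k/k!$. The first mixture ratio is at least $1/2$, because of the atom at zero. By (26), the chi-squared divergence in each cell is $O(c_2^2/L)$. The cells are conditionally independent. For small $c_2$, the two laws of the data are therefore within total variation distance $1/4+o(1)$.

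*Conclusion.* By (25) and Chebyshev's inequality, $V(\widehat\pi;\mathbb G)$ is within $O_p(N^{-1/2})$ of a constant under each prior. By (26), the two constants differ by order $stS\asymp R^{1/4}N^{-1/2}$. Any estimator defines a test between the priors, by choosing the nearer constant. This test errs with probability at least $3/8-o(1)$ under one of the priors. When it errs, the estimator is at distance at least $cR^{1/4}N^{-1/2}$ from $V(\widehat\pi;\mathbb G)$, except with probability $o(1)$. ∎
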